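\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\erfc}{\operatorname{erfc}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Hh}{\mathbb H}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[European domineering claims]
{European Domineering Claims for the American Call at Low Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether an optimal domineering claim for an American option can be
a European claim on the terminal stock price. We prove that it can for the
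American call in the Black--Scholes model with dividend yield $q$ and
interest rate $r$, when $0<q<r$ and $(r-q)^2\ge L_0r\sigma^2$. Here $L_0$
is an absolute constant, which we do not compute. There is then one
European payoff, the same for all maturities, whose price dominates the
call payoff everywhere and equals the American price on the whole
continuation region. In this range of parameters, this answers positively
the representability question of Jourdain--Martini and of
Christensen--Kallsen--Lenga. The proof continues the exercise boundary
holomorphically to all maturities with positive real part and recovers the
payoff by a contour integral. The result carries over to the put with $r$
and $q$ interchanged, and to a class of nonlinear evaluations. The put
without dividends is not covered.
\end{abstract}

\maketitle

\section{Introduction}

The value of an optimal stopping problem is the smallest initial value of
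a martingale that stays above the reward. This principle underlies the
dual methods of Rogers~\cite{Rogers} and of Haugh and Kogan~\cite{HK}.
Jamshidian~\cite{Jam} called such martingales \emph{domineering claims}.
Bouhadou, Lamhadoul and Ouknine~\cite{BLO} extended the principle to the
nonlinear evaluation $\mathcal E^f$ of a Lipschitz BSDE. They obtain an
optimal claim by running the equation forward with the integrands of the
reflected BSDE.

That claim accumulates the reflection process, so its terminal value
depends on the whole path. Optimal domineering claims are not unique,
however, and one may ask whether one of them depends only on the terminal
stock price. The American option would then be hedged, at exactly its own
price, by buying and holding a European option.

To state the question, consider the Black--Scholes model with interest
rate $r$, dividend yield $q$ and volatility $\sigma$. Let
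$V(\vartheta,S)$ be the price of the American call with strike $K$ and
time to maturity $\vartheta$. Let $C_\varphi(\vartheta,S)$ be the price of
the European payoff $\varphi$. We look for $\varphi$ such that
\begin{equation}\label{eq:rep}
\boxed{
\begin{aligned}
C_\varphi(\vartheta,S)&\ge (S-K)^+
 &&\text{for all }\vartheta>0,\ S>0,\\
C_\varphi(\vartheta,S)&=V(\vartheta,S)
 &&\text{whenever }V(\vartheta,S)>(S-K)^+ .
\end{aligned}}
\end{equation}
For $q=0$, Merton's theorem~\cite{Merton} says that $\varphi=(S-K)^+$
works, because early exercise is never optimal. For $q>0$ there is a
moving free boundary. The solution of the pricing equation must then
extend across it to all stock prices, and the extension must stay above
the payoff.

The problem goes back to Jourdain and Martini~\cite{JM1}. They start from
a European payoff and construct an American payoff that it represents. In
\cite{JM2} they show that a large family of candidates fails to represent
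the put. Christensen~\cite{Chr} computed cheapest dominating European
claims by linear programming and observed very small gaps. Christensen,
Kallsen and Lenga~\cite{CKL} asked whether a \emph{given} American option
is representable. They proved a sufficient criterion in terms of
qualitative properties of the cheapest dominating European claim, and
tested these properties numerically for the put. We know of no earlier
proof of representability for a finite-maturity call or put with a moving
exercise boundary, for any values of the parameters.

Our main result, Theorem~\ref{thm:main}, gives an absolute constant $L_0$
such that
\begin{equation}\label{eq:range}
\boxed{
0<q<r,\quad (r-q)^2\ge L_0\,r\sigma^2
\quad\Longrightarrow\quad
\eqref{eq:rep}\text{ has a solution }\varphi .}
\end{equation}
Thus, for any $0<q<r$, the call is representable at all maturities
simultaneously once the volatility is small enough. By symmetry the same
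holds for the put when $0<r<q$. The claim remains an optimal
$\mathcal E^f$-domineering claim for drivers that are linear on leveraged
long positions. We do not compute $L_0$. The put without dividends, which
is the main example of \cite{JM2,CKL}, lies outside our range.

The proof has two parts. First, we continue the exercise boundary to the
whole half-plane of complex maturities. Local analyticity of Stefan
boundaries is classical~\cite{Fr76}, but here every singularity in the
half-plane must be excluded. The assumption in \eqref{eq:range} does not
make the problem small. After rescaling, it leads to a nonlinear free
boundary problem with no parameter, for which we prove a global a priori
estimate. The key step combines two boundary identities so that the term
linear in the current error drops out of the memory integral. Second, we
write the European payoff as a contour integral over complex maturities.
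The a priori estimate bounds this integral well enough to give domination.

Several tools are borrowed. Volterra equations for the boundary are
standard; see \cite{Fr64,CC}. Our first identity is a form of the
smooth-fit equation used numerically in \cite{ALO}. The self-similar
regime at expiry is that of \cite{EKK}. The contour integral is related to
the method of images~\cite{Lerche} and to Hill's solution of the
non-characteristic Cauchy problem~\cite{Hill}. The numerical constants
below come from power series and integrals of explicit functions. No
numerical solution of the free boundary problem is used.

Section~2 states the theorem and derives the boundary identities.
Section~3 estimates an explicit approximate boundary. Section~4 proves the
holomorphic continuation. Section~5 constructs the European claim and
treats puts and nonlinear evaluations.

\section{Probabilistic framework and boundary identities}

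Let $dS_t=(r-q)S_t\,dt+\sigma S_t\,dW_t$ with $0<q<r$, and set
\[
V(\vartheta,S)=\sup_{\tau\le\vartheta}
\mathbb E_S\bigl[e^{-r\tau}(S_\tau-K)^+\bigr],
\qquad
C_\varphi(\vartheta,S)=\mathbb E_S\bigl[e^{-r\vartheta}\varphi(S_\vartheta)\bigr],
\]
where the supremum is over stopping times.

\begin{definition}[Representing payoff]
A continuous function $\varphi:(0,\infty)\to[0,\infty)$ of polynomial
growth \emph{represents} the American call if \eqref{eq:rep} holds.
\end{definition}

\begin{theorem}[European representation of the call]\label{thm:main}
There is an absolute constant $L_0$ with the following property. If
$0<q<r$ and $L:=(r-q)^2/(r\sigma^2)\ge L_0$, then the American call has a
representing payoff $\varphi$. Moreover:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $\varphi(S)=(S-K)^+$ for $S\le rK/q$, and $\varphi(S)/S$ is
nondecreasing;
\item the exercise boundary $b(\vartheta)$ extends holomorphically to
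$\Re\vartheta>0$.
\end{enumerate}
\end{theorem}

\subsection{Change of variables}
Put
\[
c=\frac{r-q}{\sigma^2}-\frac12,\quad
a=\sqrt{c^2+\frac{2r}{\sigma^2}},\quad
\lambda_1=\frac ca,\quad \lambda_2=\frac{c+1}a,\quad
x_0=a\log\frac rq,\quad
\kappa=\frac{e^{-\lambda_1x_0}}{1-\lambda_1^2},
\]
and define
\[
\ell(y)=\frac{e^{\lambda_2y}-e^{\lambda_1y}}{\lambda_2-\lambda_1},
\qquad \mu(x)=-\ell(-x).
\]
We use the variables $t=a^2\sigma^2\vartheta/2$ and $x=a\log(rK/(qS))$,
and write a price as
\begin{equation}\label{eq:price}
S-K+\frac{2rK}{\sigma^2a^3}\,e^{\lambda_1x}u(t,x).
\end{equation}
The Black--Scholes equation and the call payoff become
\begin{equation}\label{eq:pde}
u_t=u_{xx}-u+\mu,\qquad u_0(x)=\kappa\,\mu\bigl((x-x_0)^+\bigr).
\end{equation}
In the sense of distributions,
\[
U_0:=u_0''-u_0+\mu\ind_{(0,\infty)}=\mu\ind_{(0,x_0)}+\kappa\delta_{x_0}\ge0 .
\]
We have $c+\frac12\ge L$, $\lambda_1<\lambda_2<1$,
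$\lambda_1^{-2}-1=\frac2L(1+\frac1{2c})^2$ and
$x_0\ge(\lambda_1+\lambda_2)/(1-\lambda_1^2)$. Hence, as $L\to\infty$ and
uniformly in the other parameters,
\begin{equation}\label{eq:limit}
\lambda_1,\lambda_2\to1,\qquad x_0\to\infty,\qquad
\kappa\le x_0e^{-\lambda_1x_0}.
\end{equation}
We assume throughout that $\lambda_1\ge0.99$.

\subsection{The Volterra equation}
Let $c_0=1/(2\sqrt\pi)$ and
\[
\Gamma(s,z)=c_0s^{-1/2}e^{-z^2/4s},\qquad
p(s,z)=\frac zs\,\Gamma(s,z),\qquad k(s,z)=e^{-s}p(s,z).
\]
Let $P_t$ be convolution with $\Gamma(t,\cdot)$. The exercise boundary
will be $x=-\beta(t)$. With $\Delta=\beta(t)-\beta(t-s)$, we seek
$(\beta,g)$ such that $\beta(0)=0$ and
\begin{equation}\label{eq:volterra}
\begin{aligned}
\ell(\beta)\beta'&=e^{-t}g,\\
g(t)&=\int p(t,x+\beta(t))\,U_0(dx)-\int_0^tp(s,\Delta)\,g(t-s)\,ds .
\end{aligned}
\end{equation}
We also set
\begin{align*}
\langle F\rangle&=\int_0^t\!\int_0^{\Delta}\ell(\beta(t)-z)F(s,z)\,dz\,ds,\\
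\Pi(t,y)&=\int_0^t\!\int_0^\infty\ell(y-z)k(s,z)\,dz\,ds,\\
H(t,y)&=\kappa\int_0^\infty\mu(x)k(t,x+x_0+y)\,dx .
\end{align*}
The first integral in \eqref{eq:volterra} equals
$\int_0^\infty\mu(x)p(t,x+\beta)\,dx+e^tH_t(t,\beta)$.

We use the classical jump relation \cite[Chapter~8]{Fr64}: for
$\beta\in C^1$ and bounded continuous $F$,
\begin{equation}\label{eq:jump}
\lim_{y\to\beta(t)\pm}\int_0^tp(s,y-\beta(t-s))F(t-s)\,ds
=\pm F(t)+\int_0^tp(s,\Delta)F(t-s)\,ds .
\end{equation}

\begin{proposition}[Verification and boundary identities]\label{prop:real}
Let $(\beta,g)$ be a real solution of \eqref{eq:volterra} on $(0,R)$ with
$\beta>0$. Suppose that $g$ is continuous, and is bounded and positive
near $0$. Then $g>0$ on $(0,R)$. For $t<R$, the American price is given by
\eqref{eq:price} with
\[
u(t,x)=e^{-t}P_tu_0(x)+\int_0^te^{-s}
P_s\bigl(\mu\ind_{(-\beta(t-s),\infty)}\bigr)(x)\,ds,
\]
and the continuation region is $\{x>-\beta(t)\}$. Moreover, with $\Pi$,
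$H$ and their partial derivatives evaluated at $(t,\beta(t))$,
\begin{equation}\label{eq:ident}
\langle k\rangle=\Pi-H,\qquad
\langle k_z\rangle=\Pi_y-H_y-\ell(\beta),\qquad
\langle k_s\rangle=\Pi_t-H_t+\ell(\beta)\beta' .
\end{equation}
\end{proposition}

\begin{proof}
Differentiation gives
\begin{equation}\label{eq:U}
U:=u_t=e^{-t}\Bigl[P_tU_0(x)-\int_0^t\Gamma(s,x+\beta(t-s))g(t-s)\,ds\Bigr].
\end{equation}
This function is continuous across $x=-\beta(t)$ and solves $U_t=U_{xx}-U$
on each side. By \eqref{eq:volterra} and \eqref{eq:jump}, the boundary
value of $U_x$ is $0$ from the left and $e^{-t}g$ from the right.

As long as $g\ge0$, the left region shrinks, so
$\int_{-\infty}^{-\beta(t)}U^2\,dx$ is nonincreasing. It tends to $0$ as
$t\downarrow0$. Hence $U=0$, and then $u=0$, on the left. On the right,
the maximum principle gives $U>0$, and Hopf's lemma gives $g>0$. Thus $g$
has no first zero.

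It follows that $u=u_0$ on the left and $u>u_0$ on the right. Also
$u_t-u_{xx}+u-\mu=-\mu\ind_{\{x<-\beta\}}\ge0$, and $u$ belongs locally to
$W^{2,1}_j$ for every finite $j$. The corresponding price has linear
growth in $S$, so It\^o's formula identifies it with $V$.

For $y\ge\beta(t)$, the equality $u_x(t,-y)=0$ reads
\[
\int_0^t\!\int_{y-\beta(t-s)}^\infty\ell(y-z)k(s,z)\,dz\,ds=H(t,y).
\]
Taking $y=\beta(t)$ gives the first identity. For the second,
differentiate in $y$, let $y\downarrow\beta(t)$ using \eqref{eq:jump}, and
integrate by parts in $z$. Finally, writing
\[
\langle k\rangle=\int_0^t\!\int_{\beta(t')}^{\beta(t)}
\ell(y)\,k(t-t',\beta(t)-y)\,dy\,dt'
\]
shows that
$\frac d{dt}\langle k\rangle=\langle k_s\rangle+\beta'\langle k_z\rangle$.
The third identity follows from the first two.
\end{proof}

\section{An explicit approximate boundary}

From now on $t$ belongs to $\Hh=\{\Re t\ge0\}\setminus\{0\}$, and
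\[
\zeta=\sqrt t,\qquad \rho=|\zeta|,\qquad w=\min(\rho,1).
\]
Time integrals are taken along the segment $[0,t]$. In the limit
\eqref{eq:limit}, the functions $\ell$ and $\Pi$ become
\[
\ell_0(y)=ye^y,\qquad \Pi^0(t,y)=e^y\bigl(y\Psi(t)-\Psi_1(t)\bigr),
\]
where
\[
n=\frac{e^{-t}}{\sqrt{\pi t}}-\erfc\zeta,\quad m=\erfc\zeta-2tn,\quad
\Psi=\int_0^tn=\frac{1-m}2,\quad \Psi_1=\int_0^tm .
\]
We have $e^tm=\frac4{\sqrt\pi}\int_0^\infty x^2e^{-x^2-2\zeta x}dx$. For
real $\zeta$ this integral is convex and decreasing, and it equals
$0.2484\ldots$ at $\zeta=1/\sqrt2$. Since $\Re\zeta\ge\rho/\sqrt2$,
\begin{equation}\label{eq:m}
|m|\le1-\tfrac34w .
\end{equation}
In particular $\Psi\ne0$ on $\Hh$. Neglecting the memory term
$\langle k\rangle$ in \eqref{eq:ident} suggests the definitions
\[
\beta_0=\frac{\Psi_1}{\Psi},\qquad \eta=\frac12-\beta_0,\qquad
\Xi=\Psi\eta=t\Bigl(\Psi+n-\frac12\Bigr).
\]
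The last equality is checked by differentiation. A dot will denote
$d/d\zeta$.

\begin{proposition}[Bounds for $\beta_0$]\label{prop:model}
The following estimates hold on $\Hh$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $|\dot\beta_0|\le0.89-0.39w$.
\item $\Re\beta_0\ge0.42w$ and $|\beta_0|\le0.64$.
\item $|\eta|\le0.5-0.42\rho+0.1\rho^2$ if $\rho\le1$, and
$|\eta|\le0.18/\rho$ if $\rho\ge1$.
\item If $\rho\le1$, then $|\Psi/\beta_0|\le1.28+0.2\rho$ and
\[
0.886-0.548\rho+0.089\rho^2\le|\beta_0|/\rho\le0.89-0.3\rho .
\]
\item If $\rho\le1$ and $0<v<1$, then
\[
\bigl|e^{v^2t}\ell_0(\beta_0(v^2t))\bigr|
\le v\,e^{0.11\rho^3(1-v^3)}\bigl|e^t\ell_0(\beta_0(t))\bigr| .
\]
\item $\Re(\beta_0/t)\ge0.886\Re(1/\zeta)-0.55$. On the imaginary axis,
$|\ell_0(\beta_0)|\le1.08\rho$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1: The region $\rho\le1$.}
Put $a_j=(-1)^{j+1}/(j!(4j^2-1))$. Then $\Psi=\frac2{\sqrt\pi}\zeta A$ and
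$\Psi_1=\zeta^2B$, with
\[
A=\sum_{j\ge0}a_j\zeta^{2j}-\frac{\sqrt\pi}2\zeta,\qquad
B=1+\zeta^2-\frac8{\sqrt\pi}\sum_{j\ge0}\frac{a_j\zeta^{2j+1}}{2j+3}.
\]
On the unit disc, the quadratic part of $A$ has real part at least
$0.372$, and the rest has modulus at most $0.039\rho^4$. Thus
$|A|\ge0.33$. Also $|\dot A|\le1.73$.

Let $Q$ be the Taylor polynomial of $B/A$ of degree seven. Its
coefficients, rounded, are
\[
1,\ -0.61828,\ 0.11873,\ 0.01041,\ 0.00299,\ 0.00006,\ -0.00175,\ -0.00066 .
\]
Writing $B-QA=\sum_{j\ge8}r_j\zeta^j$, one finds $\sum|r_j|\le0.00033$ and
$\sum(j+1)|r_j|\le0.0033$. Therefore, again with exact coefficients
displayed in rounded form,
\begin{equation}\label{eq:taylor}
\begin{gathered}
\beta_0=0.88623\zeta-0.54794\zeta^2+0.10522\zeta^3+0.00923\zeta^4+R_0,\\
|R_0|\le0.006\rho^5,\qquad|\dot R_0|\le0.043\rho^4 .
\end{gathered}
\end{equation}

Write $\zeta=\rho e^{i\phi}$ with $|\phi|\le\pi/4$. For each function
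below, expand its Taylor polynomial of degree $d$ in the basis
$\binom dj\rho^j(1-\rho)^{d-j}$, and add the bound for the remainder to
the last coefficient. The moduli of the coefficients are largest at
$\phi=\pm\pi/4$, and are bounded as follows.
\[
\begin{array}{c|c|l}
\text{function}&d&\text{bounds for the coefficients}\\\hline
\dot\beta_0&3&0.887,\ 0.680,\ 0.554,\ 0.485\\
\eta&3&0.500,\ 0.359,\ 0.250,\ 0.178\\
\beta_0/\zeta&2&0.887,\ 0.720,\ 0.590\\
A&2&1.000,\ 0.755,\ 0.514
\end{array}
\]
Comparing coefficients gives (a), (c), the upper bounds for $|\beta_0|$,
and $|A|\le1-0.48\rho$. In the basis with $d=2$, the coefficients of
$\Re\beta_0/\rho$ are at least $0.626$, $0.612$ and $0.427$, which gives
(b). The real part of the quadratic part of $\beta_0/\zeta$ is smallest at
$\phi=0$. This gives the lower bound in (d), and then the bound for
$\Psi/\beta_0$.

For (e), put $F=\beta_0/\zeta$. By \eqref{eq:taylor} and $|F|\ge0.427$,
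the function $\dot F/F$ differs from its linear part $-0.6183-0.1448\zeta$
by at most $0.21\rho^2$. Hence
\[
\Re\Bigl[\zeta\frac d{d\zeta}\log\frac{e^t\ell_0(\beta_0)}{\zeta}\Bigr]
\ge\Re\bigl(0.2679\zeta+0.7593\zeta^2+0.3157\zeta^3\bigr)-0.29\rho^3
\ge-0.33\rho^3 .
\]
Integration along the ray gives (e).

\medskip\noindent
\textbf{Step 2: The half-line $t=i\tau$, $\tau\ge1$.}
We use the representations
\[
\bigl(n,\ m,\ \tfrac14-\Psi_1\bigr)=\frac1\pi\int_0^\infty\sqrt u\,
\Bigl(\frac1{1+u},\ \frac2{(1+u)^2},\ \frac2{(1+u)^3}\Bigr)e^{-(1+u)t}\,du .
\]
With $Y:=4\Psi^2\beta_0'=4(m\Psi-n\Psi_1)$, they give
\begin{align*}
e^t\Xi&=\frac1{2\pi}\int\frac{\sqrt u\,(3-u)}{(1+u)^3}e^{-ut}du,\\
e^tY&=\frac1\pi\int\frac{\sqrt u\,(3-u)}{(1+u)^2}e^{-ut}du
+\frac4{\pi^2}\iint\frac{\sqrt{uv}\,(u-v)^2}{(1+u)^3(1+v)^3}
e^{-(1+u+v)t}du\,dv .
\end{align*}
Rotate $u$ and $v$ to the negative imaginary axis. There
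$|u(3-u)|\le1.6|1+u|^2$ and $|1+u||1+v|\ge|u|+|v|$. The last term is thus
at most $1/(8\pi\tau^2)$, and its second derivative is at most
$(\tau^{-2}+6\tau^{-4})/(8\pi)$. For $1\le\tau\le5$ we obtain
\[
|(e^tY)''|\le0.96\tau^{-5/2},\qquad|(e^t\Xi)''|\le0.34\tau^{-5/2},\qquad
|\Psi''|=c_0\tau^{-3/2}.
\]
Suppose that $|(e^tF)''|\le C\tau^{-5/2}$ and that $\rho|F|\le M$ at both
ends of $[\tau_1,\tau_2]$. Linear interpolation gives, on this interval,
\[
\rho|F|\le M+\tfrac18(\tau_2-\tau_1)^2\bigl(C+\tfrac34M\bigr)
\tau_1^{-5/2}\tau_2^{1/2}.
\]
The left part of the next table lists rounded values obtained from the
series of Step~1. The right part lists the resulting bounds between each
node and the next.
\[
\begin{array}{c|cccc|ccc}
\tau&\beta_0&\Re\Psi&\rho|Y|&\rho|\Xi|&\Re\Psi\ge&\rho|Y|\le&\rho|\Xi|\le\\\hline
1   &.540+.153i&.5617&.274&.0896&.559&.285&.095\\
1.25&.576+.120i&.5735&.269&.0911&.571&.276&.094\\
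1.5 &.598+.084i&.5738&.260&.0910&.550&.279&.098\\
2   &.611+.013i&.5554&.237&.0881&.524&.248&.092\\
2.5 &.589-.047i&.5275&.215&.0838&.499&.222&.087\\
3   &.542-.080i&.5018&.195&.0791&.482&.200&.081\\
3.5 &.490-.081i&.4838&.178&.0744&.474&.182&.076\\
4   &.451-.055i&.4755&.163&.0700&.471&.174&.074\\
5   &.446+.019i&.4822&.140&.0620&.474&.174&.0847
\end{array}
\]
The bounds in the last row hold on $[5,\infty)$. Indeed, the rotated
integrals give $|m|\le2c_0\tau^{-3/2}$, $|\Xi|\le\frac32c_0\tau^{-3/2}$
and $|Y|\le3c_0\tau^{-3/2}+1/(8\pi\tau^2)$.

Every row gives $\rho|Y|\le|\Psi|^2$ and $\rho|\Xi|\le0.18|\Psi|$. These
are (a) and (c). The last two rows give $|\eta|\le0.08$ for $\tau\ge4$.
For $\tau\le4$, the bound $\Re\beta_0\ge0.42$ follows from (a) and the
nodal values. The bound $|\beta_0|\le0.64$ follows in the same way for
$\rho\le1.29$, and from (c) for $\rho\ge1.29$.

\medskip\noindent
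\textbf{Step 3: The maximum principle.}
The functions $\dot\beta_0$, $\zeta\eta$ and $\beta_0$ are bounded and
holomorphic in $\{\Re t>0,\ |t|>1\}$. Steps~1 and~2 cover the boundary of
this region, so (a)--(c) hold inside it.

Likewise, $\beta_0/t-\sqrt\pi/(2\zeta)$ is bounded on $\Hh$. Its real part
on the imaginary axis is at least $-0.55$. This follows from
\eqref{eq:taylor} for $\rho\le1$, and from
$\Im\beta_0(i\rho^2)\ge0.152-\frac12(\rho-1)$ for $\rho\ge1$. This proves
the first part of (f). For the second part, use (e) and
$|\ell_0(\beta_0(i))|\le0.963$ when $\rho\le1$. When $\rho\ge1$, use
$|\beta_0|\le\min\{0.561+\frac12(\rho-1),\,0.64\}$.
\end{proof}

\section{The exercise boundary at complex maturities}

A \emph{solution of radius $R$} is a solution of \eqref{eq:volterra} that
is continuous on $\Hh\cap\{|t|<R\}$, holomorphic in the interior, and
satisfies the assumptions of Proposition~\ref{prop:real} on $(0,R)$. Put
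\[
\delta=0.056,\qquad \bar w=\min(\rho,6),\qquad \varepsilon=\beta-\beta_0,
\qquad N=\frac1{\ell_0(\beta_0)}\int_{\beta_0}^{\beta}\ell_0(y)\,dy .
\]
We shall propagate the inequalities
\begin{equation}\label{eq:boot}
|\varepsilon|\le\delta w,\qquad |N|\le0.05w,\qquad
\bar w\,|\ell_0(\beta)\beta'|\le1.15\,|\ell_0(\beta_0)| .
\end{equation}
By Proposition~\ref{prop:model}, they imply
\begin{equation}\label{eq:rebeta}
|\beta|\le\rho,\qquad \Re(\beta/t)\ge\frac1{2\rho}-0.55 .
\end{equation}

\subsection{The a priori estimate}

\begin{proposition}[Improvement of the bounds]\label{prop:apriori}
If $L$ exceeds an absolute constant, every solution of radius $R$ that
satisfies \eqref{eq:boot} also satisfies
\[
|\varepsilon|\le0.055w,\qquad |N|\le0.0495w,\qquad
\bar w\,|\ell_0(\beta)\beta'|\le1.14\,|\ell_0(\beta_0)| .
\]
\end{proposition}

\begin{proof}
References (a)--(f) are to Proposition~\ref{prop:model}. The symbol
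$o(\cdot)$ refers to $L\to\infty$ and is uniform in $t$, $R$ and the
solution.

\medskip\noindent
\textbf{Step 1: Reduction to the limiting equation.}
The identities \eqref{eq:ident} extend to complex $t$ by analytic
continuation. In $H$, rotate $x$ to the ray through $\zeta$. There
$|\mu(x)|\le|x|e^{-|x|/2}$ and $\Re\bigl(x(x_0+\beta)/t\bigr)\ge0$. By
\eqref{eq:rebeta} and \eqref{eq:limit},
\begin{equation}\label{eq:kink}
|H|+|H_y|+|H_t|\le C\kappa x_0^3\,w^{-7}e^{0.275x_0-x_0/(4\rho)}=o(w^2).
\end{equation}

The function $\Pi$ is the divided difference at $\lambda_1,\lambda_2$ of
$e^{\lambda y}\Psi^\lambda(t)$, where
\[
\Psi^\lambda(t)=\frac1\pi\int_0^\infty
\frac{\sqrt u\,\bigl(1-e^{-(1+u)t}\bigr)}{(u+\lambda^2)(1+u)}\,du .
\]
For $\lambda$ near $1$ we have $\Psi^\lambda=O(w)$ and
$\partial_t\Psi^\lambda=O(1/w)$. Their first two $\lambda$-derivatives are
$O(w^2)$ and $O(1)$, respectively. Furthermore
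$\ell(y)-\ell_0(y)=o(|y|)$ on bounded sets, and \eqref{eq:boot} gives
$|\Delta|\le C\min(|s|/w,w)$. Hence \eqref{eq:ident} holds with
$(\ell,\Pi,H)$ replaced by $(\ell_0,\Pi^0,0)$, up to errors $o(w^2)$,
$o(w)$ and $o(1)$, respectively.

A subscript ``$-$'' will denote a value at $t-s$. Put $X=(\beta-y)^2/4s$
and
\[
I_j=\frac{e^{-s}}{\ell_0(\beta_0)}\int_{\beta_-}^{\beta}\ell_0(y)F_j\,dy,
\]
where
\[
F_1=\beta_0-y,\quad
F_2=(\beta_0-y)(e^{-X}-1)+2\varepsilon Xe^{-X},\quad
F_3=(\beta-y)\bigl(1-\tfrac23X\bigr)e^{-X}.
\]
Note that $\Pi^0(t,\beta)=e^\beta\Psi\varepsilon$. Subtracting
$\varepsilon$ times the second identity from the first gives
\begin{equation}\label{eq:pin}
\frac{e^\varepsilon(\beta\varepsilon-\Psi\varepsilon^2)}{\beta_0}
=c_0\int_0^t(I_1+I_2)\,s^{-3/2}ds+o(w).
\end{equation}
Adding the first and third identities gives
\begin{equation}\label{eq:speed}
\frac{\ell_0(\beta)\beta'}{\ell_0(\beta_0)}
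=\frac{e^\varepsilon\bigl[\Psi\beta_0'-\varepsilon(\frac12+\Xi/t)\bigr]}{\beta_0}
-\frac{3c_0}2\int_0^tI_3\,s^{-5/2}ds+o(1/\bar w).
\end{equation}

\medskip\noindent
\textbf{Step 2: The local terms.}
For $|z|\le\delta w$, the ratio
$J(z)=\ell_0(\beta_0+z)/\ell_0(\beta_0)=(1+z/\beta_0)e^z$ satisfies, by
(b),
\begin{equation}\label{eq:J}
|J(z)-1|\le0.2\,\frac{|z|}{\delta w},\qquad |J(z)|\ge0.819 .
\end{equation}
Since $N=\int_0^\varepsilon J$, it follows that
\begin{equation}\label{eq:Neps}
|N|\ge0.9|\varepsilon|,\qquad
\Bigl|\int_0^\varepsilon zJ(z)\,dz\Bigr|
\le\tfrac12|\varepsilon N|+0.025|\varepsilon|^2\le0.0015w^2 .
\end{equation}

The left side of \eqref{eq:pin} minus $N$ equals
\[
\frac1{\beta_0}\int_0^\varepsilon z\bigl[\beta_0+m+z(1-\Psi)\bigr]e^z\,dz .
\]
By \eqref{eq:m}, (b) and (d), we have $w(1+|m/\beta_0|)\le1.61$. The
modulus of this difference is therefore at most
\begin{equation}\label{eq:loc1}
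\tfrac12\delta^2e^\delta(1.61+0.134)\,w\le0.003w .
\end{equation}

Now multiply the first term on the right of \eqref{eq:speed} by $\bar w$.
For $\rho\le1$, its modulus is at most
\begin{equation}\label{eq:loc2}
e^{\delta\rho}\bigl[(1.28+0.2\rho)(0.473-0.195\rho)+0.067\rho\bigr]\le0.606 .
\end{equation}
For $\rho\ge1$ we have $|\Psi|\le0.625$ and $|\Xi|\le0.113/\rho$, and the
modulus is at most
\begin{equation}\label{eq:loc3}
0.41+0.071\bar w .
\end{equation}

\medskip\noindent
\textbf{Step 3: Bounds for the memory integrands.}
Introduce the clock
\[
h=\int_{|t-s|}^{|t|}\frac{d\tau}{2\min(\sqrt\tau,6)} .
\]
Thus $h\ge\rho-\rho_-$, with equality when $\rho\le6$. Let $\alpha$ and
$\chi$ be upper bounds for
\[
|\beta_0-\beta_{0,-}|\qquad\text{and}\qquad
\bigl|e^{-s}\ell_0(\beta_{0,-})/\ell_0(\beta_0)\bigr| .
\]
By \eqref{eq:boot} and \eqref{eq:J}, both $2.81h$ and
$\alpha+\delta(w+w_-)$ are upper bounds for $|\Delta|$. Let $D$ be either
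of them, and put $Z=D^2/(4|s|)$. Below we always have $Z\le0.23$ and
$\chi\le1.9$.

The function $|\ell_0|$ is convex on the disc $|y-1|\le1$. To see this,
take a direction $d$ and write $d/y=d_1+id_2$. The second derivative of
$|\ell_0|$ in this direction, divided by $|\ell_0|$, is
\[
d_2^2-2d_1d_2\Im y+2d_1^2\Re y+(\Re d)^2 .
\]
This is nonnegative because $(\Im y)^2\le2\Re y$ on the disc. By (a), (b)
and \eqref{eq:boot}, the disc contains all values of $\beta_0$ and
$\beta$.

Integrate $I_1$ along the polygon $\beta_-,\beta_{0,-},\beta_0,\beta$.
Using convexity on the middle segment, and \eqref{eq:boot} and
\eqref{eq:Neps} on the others, we get
\begin{equation}\label{eq:I1}
|I_1|\le\tfrac16\alpha^2(1+2\chi)+0.05\,w_-\alpha\chi
+0.0015\,(w^2+\chi w_-^2).
\end{equation}

Integrate $I_2$ and $I_3$ along the chord $y=\beta-\xi\Delta$,
$0\le\xi\le1$. On it, $|X|\le Z\xi^2$,
$|\beta_0-y|\le\delta w+\xi\alpha$, and
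$|e^{-s}\ell_0(y)/\ell_0(\beta_0)|\le1.2(1-\xi+\xi\chi)$. Hence
\begin{align}
|I_2|&\le0.3\,e^Z\frac{G}{|s|},\qquad
G:=D^3\Bigl[\delta w\frac{1+3\chi}4+\alpha\frac{1+4\chi}{20}\Bigr],
\label{eq:I2}\\
|I_3|&\le0.2\,e^{1.1Z}D^2(1+2\chi).\label{eq:I3}
\end{align}
For \eqref{eq:I3} we used $|(1-\frac23X)e^{-X}|\le1+2Z\xi^2$, and the fact
that $\xi^2$ has mean at most $0.54$ for the weight $\xi(1-\xi+\xi\chi)$.

For small $h$ we take $D=2.81h$ and integrate along the path of $\beta$
itself. This gives
\begin{equation}\label{eq:near}
|I_1|\le2.3\int_0^h\chi\,(\delta w+\alpha)\,dh',\qquad
|I_3|\le3.24\,e^{1.1Z}h^2\sup_{[0,h]}\chi .
\end{equation}
In the next two steps, $s$ stands for $|s|$.

\medskip\noindent
\textbf{Step 4: The case $\rho\le1$.}
Measure $h,\alpha,D$ in units of $\rho$, and $s,I_j$ in units of $\rho^2$.
Put $v=1-h$, so that $s=1-v^2$. By (a) and (e) we may take
\[
\alpha=0.89h(1-0.21\rho),\qquad
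\chi=\min\bigl\{v(1+0.12\rho),\ 1-\tfrac23h\bigr\}.
\]
Then \eqref{eq:near} and \eqref{eq:I1} give
\[
|I_1|\le
\begin{cases}
0.1288h+1.024h^2,&h\le0.03,\\
\frac{0.89^2}6h^2(1+2v)+0.0445hv^2+0.0015(1+v^2),&h>0.03 .
\end{cases}
\]
The integrals of $h^2(1+2v)$ and $hv^2$ against $s^{-3/2}ds$ over $(0,1)$
are $10-3\pi$ and $\frac{3\pi}2-4$. The first two terms of the second
line, integrated over all of $(0,1)$, thus contribute at most $0.1077$.
The excess of the first line over these terms is at most
$0.087h+0.636h^2$ and contributes at most $0.0229$. The last term
contributes at most $0.0165$. Consequently
\[
c_0\int_0^1|I_1|\,s^{-3/2}ds\le0.0415 .
\]

Take $D=2.81h$ for $h\le0.06$. For $h>0.06$ we have $D\le0.112+0.834h$.
Then $Z\le0.224$ and
\[
e^{1.1Z}\frac{ds}{s^{5/2}}
=\frac{2(1-h)e^{1.1Z}}{(2-h)^{5/2}}\frac{dh}{h^{5/2}}
\le0.41\frac{dh}{h^{5/2}} .
\]
Insert $\alpha\le0.89h$ and $\chi\le1-\frac23h$ in
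\eqref{eq:I2}--\eqref{eq:near}. The resulting bounds are piecewise
polynomial, and termwise integration gives
\[
\int_0^1G\,h^{-5/2}dh\le0.122,\qquad
\int_0^1e^{-1.1Z}|I_3|\,h^{-5/2}dh\le3.03 .
\]
The contribution of $I_2$ to \eqref{eq:pin} is therefore at most
$0.0043w$. Together with \eqref{eq:loc1} and \eqref{eq:loc2}, this yields
\[
\frac{|N|}w\le0.0415+0.0043+0.003+o(1),\qquad
\bar w\Bigl|\frac{\ell_0(\beta)\beta'}{\ell_0(\beta_0)}\Bigr|
\le0.606+0.526+o(1).
\]

\medskip\noindent
\textbf{Step 5: The case $\rho\ge1$.}
Put $d=(1-\rho_-)^+$, so that $d\le h$. We may take
\begin{equation}\label{eq:alpha}
\alpha=\min\bigl\{\tfrac12h+0.195d^2,\ 0.296+0.271d+0.118d^2\bigr\}.
\end{equation}
The first bound comes from (a). For the second, (a) and (c) give the two
bounds
\[
\tfrac12(\rho-1)+\tfrac12d+0.195d^2,\qquad
0.18/\rho+0.18+0.22d+0.1d^2 .
\]
Average them with weights $0.18$ and $0.82$ if $\rho\le1.64$, and use the
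second one otherwise.

By (b) we may take $\chi\le\ell_0(0.64)/\ell_0(0.42)\le1.9$ and
$\chi\le(1+\alpha/0.42)e^\alpha$. Together these give
$\chi\le1+4.1\alpha$. If $d>0$, then (b) and (d) also allow
$\chi\le1.72(1-d)$. Treating $d\le0.2$ and $d>0.2$ separately, we obtain
\begin{equation}\label{eq:chi}
\chi\le\min\{1+2.25h,\ 1.9\},\qquad \chi\le1.72(1-d)\ \text{ if }d>0 .
\end{equation}

We insert \eqref{eq:alpha} and \eqref{eq:chi} in the bounds of Step~3 and
maximize over $d\in[0,1]$. In each minimum below, the first entry uses the
first bound in \eqref{eq:alpha} and the constant uses the second. To begin
with,
\[
\tfrac16\alpha^2(1+2\chi)\le\min\{0.2h^2,\ 0.101\}.
\]
Next, $|I_1|\le\Phi(h)$, where
\[
\Phi(h)=
\begin{cases}
0.15h,&h\le h_0,\\
\min\{0.003+0.029h+0.257h^2,\ 0.11\},&h\ge h_0,
\end{cases}
\]
and $h_0=0.0262\ldots$ makes $\Phi$ continuous. The derivative $\Phi'$
vanishes for $h\ge0.6$, and
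\[
\int\Phi'h^{-1/2}dh\le0.2383,\qquad\int\Phi'h^{1/2}dh\le0.0645 .
\]
For $h\le0.6$ we have $s\ge h(2\bar w-h)$, and so
$s^{-1/2}\le(2\bar wh)^{-1/2}\bigl(1+h/(3\bar w)\bigr)$. Integration by
parts gives
\begin{align*}
c_0\int_0^{\rho^2}|I_1|\,s^{-3/2}ds
&\le2c_0\int\Phi'(h)\bigl(s^{-1/2}-\rho^{-1}\bigr)\,dh\\
&\le2c_0\Bigl(\frac{0.1686}{\bar w^{1/2}}+\frac{0.0153}{\bar w^{3/2}}
-\frac{0.11}{\rho}\Bigr)\le0.0418 .
\end{align*}

For $I_2$ and $I_3$, take $D=2.81h$ when $h\le0.05$ and the other bound
when $h>0.05$. Then $Z\le0.16$. Since $ds=2\bar w_-dh$ and
$s\ge h(\bar w+\bar w_-)$,
\[
e^{1.1Z}\frac{ds}{s^{5/2}}\le\frac{0.445}{\bar w^{3/2}}\frac{dh}{h^{5/2}} .
\]
Let $D_0=2.81h$ for $h\le0.05$ and $D_0=0.112+h/2$ for $h>0.05$. The same
substitution gives
\begin{gather*}
G\le\min\bigl\{1.07D_0^3(0.094+0.215h),\ 0.035\bigr\},\\
e^{-1.1Z}|I_3|\le
\begin{cases}
3.61h^2,&h\le0.05,\\
1.2\min\{0.08+0.51h,\ 0.42\}^2,&h>0.05 .
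\end{cases}
\end{gather*}
The integrals of these two bounds against $h^{-5/2}dh$ over $(0,\infty)$
are at most $0.113$ and $3.33$. With \eqref{eq:loc1} and \eqref{eq:loc3},
we conclude that
\begin{gather*}
|N|\le0.0418+0.0043+0.003+o(1),\\
\bar w\Bigl|\frac{\ell_0(\beta)\beta'}{\ell_0(\beta_0)}\Bigr|
\le0.41+0.071\bar w+0.63\bar w^{-1/2}+o(1)\le1.12+o(1).
\end{gather*}

\medskip
Steps~4 and~5 give the last two inequalities of the proposition for large
$L$. The first then follows from \eqref{eq:Neps}.
\end{proof}

\subsection{Global continuation}

\begin{theorem}[Holomorphic exercise boundary]\label{thm:global}
If $L$ exceeds an absolute constant, \eqref{eq:volterra} has a solution of
infinite radius. It satisfies \eqref{eq:boot}, and $|g|\le1.24$ on $\Hh$.
\end{theorem}

\begin{proof}
\textbf{Step 1: A solution near the origin.}
Regard $\beta$ as a function of $g$, and the right side of the second line
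of \eqref{eq:volterra} as a map $\mathcal Tg$. We work with bounded
functions on a small half-disc that are holomorphic inside and continuous
up to the boundary except at $0$. The small-time limit of $\mathcal T$ is
the scale-invariant map
\[
\mathcal T_0g=\erfc\frac{\beta}{2\zeta}-\int_0^tp(s,\Delta)g(t-s)\,ds,
\qquad \beta^2=2\int_0^tg .
\]
The constant $g_*=2\gamma^2$ corresponds to $\beta=2\gamma\zeta$. It is a
fixed point of $\mathcal T_0$ when $2\gamma^2(1+j(\gamma))=\erfc\gamma$,
where $j(\gamma)=\int_0^tp(s,\Delta)\,ds$. The number $j(\gamma)$ lies
between $e^{-\gamma^2}$ and $1$ times $2c_0(\pi-2)\gamma$. The
intermediate value theorem gives a root $\gamma\in(0.45,0.46)$.

At $t=1$, the derivative of $-\mathcal T_0$ at $g_*$ maps $F$ to
\[
\frac{c_0e^{-\gamma^2}}\gamma\int_0^1F+\int_0^1p\,F(v)\,dv
+\gamma\int_0^1p_z\Bigl[\int_0^1F-v^{-1/2}\int_0^vF\Bigr]dv .
\]
Here $p$ and $p_z$ are evaluated at $(1-v,2\gamma(1-\sqrt v))$, so that
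$0<p_z\le c_0(1-v)^{-3/2}$. The integral kernel of the third term is at
least $-2c_0\gamma>-0.26$, while that of the first exceeds $0.49$. The
total kernel is therefore positive. Its mass is at most
\[
c_0e^{-\gamma^2}/\gamma+3c_0(\pi-2)\gamma<0.96 .
\]

On a small ball around $g_*$, the map $\mathcal T$ converges uniformly to
$\mathcal T_0$ as the radius of the half-disc tends to $0$. Indeed
$\Re(\beta/t)\ge1/(2\rho)$ on that ball, so the term $H_t$ tends to zero
as in \eqref{eq:kink}. The maps are holomorphic in $g$, so their
derivatives converge on a smaller ball. Banach's theorem now gives a
solution of small radius, with $g$ as close to $g_*$ as we wish. It is
real on the real axis. Since $|2\gamma-\sqrt\pi/2|<0.034$ and $g_*<0.43$,
it satisfies \eqref{eq:boot} when the radius is small enough.

\medskip\noindent
\textbf{Step 2: Extension.}
Suppose that a solution of finite radius $R$ satisfies \eqref{eq:boot}.
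Then $g$ and $\rho\beta'$ are bounded, and $\ell(\beta)$ is bounded away
from zero for $|t|\ge R/2$. For $R/2\le|t_0|<R$, consider
\eqref{eq:volterra} on $t=vt_0$, $1\le v\le1+d$, with the past on
$[0,t_0]$ given.

When $|z|^2\le C|s|$, we have $|p|\le C'|z||s|^{-3/2}$ and
$|p_z|\le C'|s|^{-3/2}$. So, for small $d$ independent of $t_0$, the
Picard map preserves a large ball of $C([1,1+d])$ and has Lipschitz
constant $O(\sqrt d)$. Its fixed point is continuous in $t_0$ and
holomorphic for $\Re t_0>0$. By local uniqueness it agrees with the given
solution wherever $|vt_0|<R$. Taking $v=1+d$ extends the solution to
radius $(1+d)R$.

By Proposition~\ref{prop:apriori} and continuity, \eqref{eq:boot} persists
on a radius larger than $R$. The maximal radius is therefore infinite.

\medskip\noindent
\textbf{Step 3: The bound for $g$.}
By \eqref{eq:boot}, $|g|\le C|e^t|$ on $\Hh$. On the positive axis,
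Proposition~\ref{prop:real} and \eqref{eq:volterra} give
$0<g\le\int p(t,x+\beta)\,U_0(dx)$, which is bounded. On the imaginary
axis, Propositions~\ref{prop:apriori} and~\ref{prop:model}(b),(f) give
$|g|\le1.14\cdot1.08+o(1)\le1.24$. The Phragm\'en--Lindel\"of principle,
applied in each quadrant, shows that $g$ is bounded. Applied in the
half-plane, it then gives $|g|\le1.24$.
\end{proof}

\section{European domineering claims and the duality result}

We now replace the source on the boundary in \eqref{eq:U} by initial data
inside the exercise region. For $y>0$ define
\begin{equation}\label{eq:nu}
\nu(y)=\frac1{2i\sqrt\pi}\int_{\Re\omega=\omega_0}
g(1/\omega)\exp\Bigl(\frac\omega4\bigl(y-\beta(1/\omega)\bigr)^2\Bigr)
\frac{d\omega}{\omega^{3/2}},\qquad\omega_0>0 .
\end{equation}

\begin{proposition}[The image density]\label{prop:nu}
For the solution of Theorem~\ref{thm:global}, the function $\nu$ is real,
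continuous and independent of $\omega_0$. It satisfies
\begin{equation}\label{eq:nubound}
|\nu(y)|\le0.88\,ye^{0.275y}\le\frac{\sinh(\lambda_1y)}{\lambda_1}.
\end{equation}
Moreover, for $t>0$ and $y<\beta(t)$,
\begin{equation}\label{eq:image}
\int_0^\infty\Gamma(t,y-z)\nu(z)\,dz
=\int_0^t\Gamma(s,y-\beta(t-s))\,g(t-s)\,ds .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:rebeta}, the exponent in \eqref{eq:nu} has real part at most
$\omega_0y^2/4+0.275y+\frac14$. The integral thus converges absolutely.
The first assertions follow from conjugate symmetry, dominated convergence
and Cauchy's theorem.

\medskip\noindent
\textbf{Step 1: The bound.}
Take $\omega_0=4/y^2$ and write
$\sqrt\omega=\frac2y(\cosh\psi+i\sinh\psi)$. On this line
$|\beta_0|\le0.445y$ and $\Re\beta_0\ge0.4|\beta_0|$, so
$|y-\beta_0|\le y$. By Proposition~\ref{prop:model}(a),(f) and
\eqref{eq:boot}, the real part of the exponent is at most
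\[
1.2+0.275y-0.886\cosh\psi+\delta\sqrt{\cosh2\psi}
\le0.37+0.275y-\tfrac34(\cosh\psi-1).
\]
Here we used $\sqrt{\cosh2\psi}\le2\cosh\psi-1$. Therefore
\[
|\nu(y)|\le\frac{1.24\,e^{0.37}}{\sqrt\pi}\,ye^{0.275y}
\int_0^\infty\frac{e^{-\frac34(\cosh\psi-1)}}{\sqrt{\cosh2\psi}}\,d\psi .
\]
By Cauchy--Schwarz, the last integral is at most
$\bigl(\frac\pi4e^{3/2}K_0(\frac32)\bigr)^{1/2}<0.868$, where $K_0$ is the
modified Bessel function. This proves the first inequality in
\eqref{eq:nubound}. The second holds because $\lambda_1\ge0.99$ and
$\min_{z>0}e^{-0.278z}\sinh(z)/z>0.887$.

\medskip\noindent
\textbf{Step 2: The identity.}
Take $\omega_0<1/t$ and apply Fubini's theorem to the left side of
\eqref{eq:image}. Write $\beta=\beta(1/\omega)$ and put
\[
A=\frac{1/t-\omega}4,\qquad B=\frac{\omega\beta-y/t}2,\qquad
M(z)=\int_0^\infty e^{-\xi^2-2z\xi}d\xi .
\]
The inner integral is
\[
\int_0^\infty e^{\omega(z-\beta)^2/4-(z-y)^2/4t}dz
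=e^{\omega\beta^2/4-y^2/4t}A^{-1/2}M\Bigl(\frac B{2\sqrt A}\Bigr).
\]
The right side is holomorphic in $\{\Re\omega>0\}\setminus[1/t,\infty)$.
It is $O(|\omega|^{-1/2})$ at infinity, since
$|\beta|\le|\omega|^{-1/2}$. Near $\omega=1/t$ it is $O(|A|^{-1/2})$.
Indeed $B>0$ at that point, so $\Re(B/\sqrt A)$ is bounded below, and
$|M(z)|\le M(\Re z)$.

We may therefore fold the contour onto the cut. Since
$M(z)+M(-z)=\sqrt\pi e^{z^2}$, the jump across the cut at $\omega=1/t'$ is
\[
i\sqrt\pi\,|A|^{-1/2}\exp\Bigl(-\frac{(y-\beta(t'))^2}{4(t-t')}\Bigr).
\]
The substitution $\omega=1/t'$ gives \eqref{eq:image}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(\beta,g)$ be given by Theorem~\ref{thm:global}. By
Proposition~\ref{prop:real}, the exercise boundary is
$b(\vartheta)=(rK/q)e^{\beta(t)/a}$. This proves (ii).

\medskip\noindent
\textbf{Step 1: Construction of the payoff.}
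Set $\hat u_0=u_0$ on $[0,\infty)$ and
\begin{equation}\label{eq:payoff}
\hat u_0(-y)=\int_0^y\sinh(y-z)\bigl(\ell(z)-\nu(z)\bigr)\,dz,\qquad y>0 .
\end{equation}
Let $\varphi$ be the payoff that corresponds to $\hat u_0$ through
\eqref{eq:price}. It is continuous, has polynomial growth, and equals
$(S-K)^+$ for $S\le rK/q$. Since
\begin{equation}\label{eq:sinh}
\frac{\sinh(\lambda_1y)}{\lambda_1}<ye^{\lambda_1y}\le\ell(y),\qquad y>0,
\end{equation}
the integrand in \eqref{eq:payoff} is positive. Hence
$e^{-y}\hat u_0(-y)$ is nonnegative and nondecreasing, and so is
$e^{-\lambda_2y}\hat u_0(-y)$. For $S>rK/q$, the latter is a positive
multiple of $\varphi(S)/S-1+K/S$. This proves (i).

The price $C_\varphi$ corresponds to the solution $\hat u$ of the equation
in \eqref{eq:pde} on the whole line, with initial value $\hat u_0$. By
construction,
\[
\hat u_t=e^{-t}P_t\bigl(U_0-\nu(-\,\cdot)\ind_{(-\infty,0)}\bigr).
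\]

\medskip\noindent
\textbf{Step 2: Equality in the continuation region.}
By \eqref{eq:U} and \eqref{eq:image}, $\hat u_t=u_t$ for $x>-\beta(t)$. In
this region $\hat u-u$ is therefore a function $F(x)$ with $F''=F$. It
vanishes for $x>0$ by the initial condition, so it vanishes identically.
In particular,
\[
\hat u=\hat u_x=\hat u_t=0\qquad\text{on }x=-\beta(t).
\]

\medskip\noindent
\textbf{Step 3: Domination in the exercise region.}
Put $y=-x$. In $\{y>\beta(t)\}$, the function $-\hat u_t$ solves
$F_t=F_{yy}-F$ and grows at most exponentially. It vanishes on the lateral
boundary and has initial value $\nu$. The function
$\sinh(\lambda_1y)/\lambda_1$ is a nonnegative supersolution. The maximum
principle, \eqref{eq:nubound} and \eqref{eq:sinh} give
$-\hat u_t<\ell(y)$. Thus
\[
\hat u_{yy}-\hat u=\ell(y)+\hat u_t>0\qquad\text{for }y>\beta(t).
\]
The Cauchy data at $y=\beta(t)$ vanish, so $\hat u>0$ for $y>\beta(t)$.
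This says that $C_\varphi>S-K$ in the interior of the exercise region.
Together with Step~2,
\[
\boxed{
C_\varphi=V\ \text{ for }S\le b(\vartheta),\qquad
C_\varphi>V\ \text{ for }S>b(\vartheta),}
\]
and \eqref{eq:rep} follows.
\end{proof}

Every dominating European claim costs at least $V$. So $\varphi$ is a
cheapest dominating European claim, simultaneously for all maturities and
all initial prices in the continuation region.

\begin{corollary}[The put]
Suppose that $0<r<q$ and $(q-r)^2\ge L_0q\sigma^2$. Then there is a
European payoff, independent of the maturity, whose price dominates
$(K-S)^+$ everywhere and equals the American put price on the continuation
region.
\end{corollary}

\begin{proof}
The change of num\'eraire $F(\vartheta,S)\mapsto(S/K)F(\vartheta,K^2/S)$
interchanges $r$ and $q$. It maps European prices to European prices, and
the American call to the American put~\cite{MS}. Apply it to
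Theorem~\ref{thm:main}.
\end{proof}

We finally return to the Brownian--Poisson setting of \cite{BLO}. Let $f$
be a Lipschitz driver satisfying the comparison assumption of that paper,
and let $dS_t=S_t(\mu_0\,dt+\sigma\,dW_t)$. Here $t\in[0,T]$ denotes
calendar time. Write $R$ for the $\mathcal E^f$-Snell envelope of
$(S_t-K)^+$.

\begin{corollary}[An optimal nonlinear domineering claim]
Let $r,q,\sigma$ satisfy the assumptions of Theorem~\ref{thm:main}, and
suppose that
\begin{equation}\label{eq:cone}
f(t,y,z,0)=-ry-\frac{\mu_0+q-r}\sigma\,z
\qquad\text{whenever }0\le\sigma y\le z .
\end{equation}
Let $S_0<b(T)$ and $\tau^*=\inf\{t:S_t\ge b(T-t)\}\wedge T$. Then
$D_t=\mathcal E^f_{t,T}(\varphi(S_T))$ is an $\mathcal E^f$-domineering
claim for the call, $\tau^*$ is optimal, and $D=R$ on $[0,\tau^*]$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}(i), $C_\varphi/S$ is nondecreasing in $S$. The
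pair $(C_\varphi,\sigma S\partial_SC_\varphi)$ therefore stays in the cone
of \eqref{eq:cone}. It\^o's formula and uniqueness for the BSDE give
$D_t=C_\varphi(T-t,S_t)$. Hence $D$ dominates the reward, and comparison
yields $R\le D$.

Moreover $D_{\tau^*}=(S_{\tau^*}-K)^+$. As in the contact-time argument of
\cite[Section~4]{BLO}, every stopping time $\tau\le\tau^*$ satisfies
\[
D_\tau=\mathcal E^f_{\tau,\tau^*}\bigl((S_{\tau^*}-K)^+\bigr)
\le R_\tau\le D_\tau .\qedhere
\]
\end{proof}

Condition \eqref{eq:cone} holds, for example, when $r$ is a borrowing rate
that exceeds the lending rate. Outside the cone, the driver need not be
linear or convex.

\end{document}
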